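# A 1-Norm Neighborhood Algorithm for Linear Programming with Output-Sensitive Parallel Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds on the parallel time needed to solve a general linear program with polynomial work grow as a power of its dimension, even when the solution has few nonzero components. In this work, a predictor-corrector algorithm based on a 1-norm neighborhood is shown to remove this dependence. Consider a solvable problem in inequality form, with nonnegative variables and integer data bounded by $U$. Let $k\geqslant1$ bound the number of primal and dual variables, slacks excluded, that are nonzero in some optimal solution. It is proved that exact primal and dual solutions can be computed deterministically, with polynomial work, in parallel time $k^3\log(2U)$ times a polylogarithm of the input length. No nondegeneracy or conditioning assumption is made, and $k$ need not be known. The result follows from a theorem on linear and convex quadratic programs. If a guess of the support misclassifies at most $k$ indices of a strictly complementary optimal pair whose positive entries lie in $]\epsilon,R]$, with $k$, $R$ and $\epsilon$ given, then the support is found in $O(k^2\log(2k)\log n\log(R/\epsilon))$ rounds of $n$ simultaneous Newton systems, where $n$ is the number of variables.

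**Keywords:** Linear programming · Parallel complexity · 1-norm neighborhood · Sparse solutions

## 1 Introduction

Since Karmarkar [13], interior-point methods have reduced Linear Programming (LP) to a short sequence of linear systems. A linear system can be solved in polylogarithmic parallel time [4], so the length of this sequence governs the parallel complexity of LP. For $n$ variables and $m$ equations, Renegar [21] needs $O(\sqrt n)$ systems to halve the duality gap. Lee and Sidford [15] need about $\sqrt m$, up to logarithmic factors. Since LP is P-hard [8], a polylogarithmic bound for all problems is not expected.

Predictor-corrector methods, such as those of Mehrotra [20] and Gondzio [11], solve several systems with one matrix in order to reach a prescribed neighborhood. Teixeira and De Almeida [22] consider a 1-norm neighborhood. They argue that it suits degenerate and large problems, because it tolerates large deviations in a few components. Their bound, $O(n^{3/2}|\log\epsilon|)$, nevertheless depends on the total number of components. This raises the question studied here: if only $k$ components are exceptional, can the number of successive linear systems be governed by $k$ instead of the dimension?

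The central path is not a promising tool for this purpose. Redundant inequalities can force it to pass near all $2^k$ vertices of a $k$-dimensional cube [7]. Enumerating the possible supports is fast in parallel, but takes $n^{O(k)}$ work.

Bounds below the square root are known under other restrictions. They hold when the number of variables or of constraints is itself small [2,6]. They hold for packing and covering problems, with polynomial dependence on $1/\epsilon$ [1,18]. For quadratic programs with an M-matrix, about $n^{1/3}$ iterations suffice [23]. For sparse solutions, reweighted least squares converges linearly under the null space property, at a rate that depends on the dimension [14]. The size of the union of the optimal supports has also been used to bound the number of entries of a matrix game that must be read [19]. No polynomial-work algorithm for arbitrary matrices appears to be known whose parallel time is polynomial in that size and polylogarithmic in both dimensions.

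Such an algorithm is given in the present work, and two results are proved.

- Theorem 1 concerns linear and convex quadratic programs, together with a guess of the optimal support. Suppose that the guess misclassifies at most $k$ indices of an optimal pair with entries at most $R$, where $k$ and $R$ are given. Then $O(k^2\log(2k)\log n\log(R/\epsilon))$ rounds of $n$ Newton systems give the optimal value within $n\epsilon^2$. They also give the exact support, if the pair is strictly complementary with margin above $\epsilon$. The empty guess covers highly degenerate problems, and a previous basis covers reoptimization.
- Theorem 2 concerns solvable LP problems in inequality form with integer data bounded by $U$. They are solved exactly, with polynomial work, in parallel time $k^3\log(2U)$ up to polylogarithmic factors. Here $k$ counts the primal and dual variables that are nonzero in some optimal solution.

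These are bounds on parallel time. The total work is polynomial, but it exceeds that of path-following methods.

The algorithm does not follow the central path. It keeps upper bounds on the primal and dual optimal variables, and its neighborhood limits the 1-norm of the sign violations of a trial point. Several ingredients are borrowed. The halving of upper bounds comes from Chubanov [5]. The corrector is a damped form of the modulus iteration [3], or Peaceman–Rachford splitting [16]. The weights are analyzed as by Clarkson [6] and Littlestone [17]; see [9] for related reweighting in regression. The support is read off as in [24]. The new element is a separate test for each index, decided by a majority of votes. A false vote cannot be recognized, but the 1-norm neighborhood forces it to move weight towards the misclassified indices, and so false votes remain a minority.

Section 2 describes the algorithm, Sect. 3 contains its analysis, and Sect. 4 presents the conclusions.

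## 2 Preliminaries

Throughout, $\mathbb I=\{1,\dots,n\}$ with $n\geqslant2$, $e$ is the vector of ones, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Inequalities and absolute values of vectors are taken componentwise.

Let $A$ be a real $m\times n$ matrix of rank $m$, and let $Q$ be symmetric and positive semidefinite. The problem under study is

$$\text{(P)}\qquad \min\left\{f(x)=c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\geqslant0\right\},$$

and LP is the case $Q=0$. The pairs that satisfy the primal and dual equations form the set

$$\mathbb F=\left\{(x,s):\ Ax=b,\ A^Ty+s=c+Qx\ \text{ for some } y\right\}.$$

An *optimal pair* is a nonnegative $(x^*,s^*)\in\mathbb F$ with $x_i^*s_i^*=0$ for all $i$. It is *strictly complementary* if $x^*+s^*>0$. Any two elements of $\mathbb F$ satisfy

$$(x-x')^T(s-s')=(x-x')^TQ(x-x')\geqslant0. \tag{1}$$

A *Newton system* is a system

$$(x,s)\in\mathbb F,\qquad D_1x+D_2s=r,$$

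with positive diagonal matrices $D_1$ and $D_2$. Its matrix is the usual one of primal-dual interior-point methods, and it is nonsingular by (1) and the rank condition. A *round* consists of at most $n$ Newton systems, solved simultaneously.

The input of the algorithm is an arbitrary set $B\subseteq\mathbb I$, which is a guess of the support of $x^*$, an integer $1\leqslant k\leqslant n$, and numbers $R\geqslant2\epsilon>0$. For a given optimal pair, an index $i$ is *misclassified* if

$$i\notin B\ \text{ and }\ x_i^*>0,\qquad\text{or}\qquad i\in B\ \text{ and }\ s_i^*>0.$$

An optimal pair is *admissible* if its entries are at most $R$ and it has at most $k$ misclassified indices.

The algorithm keeps positive vectors $\bar x$ and $\bar s$ with $\bar x_i\bar s_i=\mu$ for all $i$. They define the scaled variables

$$(u_i,v_i)=\begin{cases}(x_i/\bar x_i,\ s_i/\bar s_i), & i\notin B,\\ (s_i/\bar s_i,\ x_i/\bar x_i), & i\in B.\end{cases} \tag{2}$$

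Let $\mathbb G$ be the image of $\mathbb F$ under (2). All the products $\bar x_i\bar s_i$ are equal, so (1) gives

$$(u-u')^T(v-v')\geqslant0\qquad\text{for all }(u,v),(u',v')\in\mathbb G. \tag{3}$$

If an admissible pair satisfies $x^*\leqslant\bar x$ and $s^*\leqslant\bar s$, then its image $(u^*,v^*)\in\mathbb G$ satisfies

$$u^*,v^*\in[0,1]^n,\qquad u_i^*v_i^*=0\ \ (i\in\mathbb I),\qquad |\{i: u_i^*>0\}|\leqslant k. \tag{4}$$

For an index $j$ and positive weights $w=(w_i)_{i\neq j}$, the 1-norm neighborhood is

$$\mathbb V_1(j,w)=\Big\{(u,v)\in\mathbb G:\ u_j+v_j=\tfrac12,\ \ \sum_{i\ne j}u_iv_i+\sum_{i\ne j}\left(u_i^-+w_iv_i^-\right)\leqslant\tfrac1{32}\Big\}. \tag{5}$$

The second sum is a weighted 1-norm of the sign violations. The parameters are

$$\eta=\frac1{1024k},\qquad N=\frac1\eta\left\lceil\log_2\frac5\eta\right\rceil,\qquad J=4k\lceil\log_2n\rceil.$$

*Test $j$* starts with $w_i=16k/n$ for $i\neq j$ and repeats the following computations $J$ times.

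1. *Predictor.* With $r=0$, solve the Newton system
$$(u,v)\in\mathbb G,\qquad u_j+v_j=\tfrac12,\qquad u_i+w_iv_i=r_i\quad(i\ne j). \tag{6}$$

2. *Correctors.* Repeat $N$ times: set $r_i=(1-\eta)|u_i-w_iv_i|$ for $i\neq j$, and solve (6) again. The matrix does not change.

3. *Vote.* If $u_j\leqslant v_j$, vote for the statement $u_j^*\leqslant\frac12$. Otherwise, vote for $v_j^*\leqslant\frac12$.

4. *Weights.* Let $\omega=\sum_{i\ne j}w_iv_i^-$. Put $p_i=\frac1n\lceil nw_iv_i^-/\omega\rceil$ if $\omega>0$, and $p=0$ otherwise. Replace $w$ by
$$\frac{8k}{8k+1}\,(w+p).$$

The *verdict* is $u_j^*\leqslant\frac12$ if this statement receives at least $J/2$ votes, and $v_j^*\leqslant\frac12$ otherwise. Since $\sum_i p_i\leqslant2$, the weights always satisfy

$$\sum_{i\ne j}w_i\leqslant16k. \tag{7}$$

The complete method, *Algorithm V*, starts with $\bar x=\bar s=Re$ and $\mu=R^2$. While $\mu>\epsilon^2$, it performs the following iteration. The $n$ tests are run simultaneously, all with the current scaling. Then, for each $j$, the denominator of $u_j$ in (2) is halved if the verdict is $u_j^*\leqslant\frac12$, and that of $v_j$ is halved otherwise. Finally, $\mu$ is halved, so the equalities $\bar x_i\bar s_i=\mu$ are preserved.

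## 3 Convergence Analysis

Lemma 1 and Proposition 1 show that the correctors reach the neighborhood. Lemma 2 and Proposition 2 show that the verdicts are correct, which leads to Theorem 1. The exact solution of integer-data problems is then treated in Theorem 2.

For fixed $j$ and $w$, vectors indexed by $\mathbb I\setminus\{j\}$ are measured by

$$\|r\|_w^2=\sum_{i\ne j}\frac{r_i^2}{w_i}.$$

If $(u,v)$ solves (6), let $z(r)$ be the vector with components $u_i-w_iv_i$, $i\neq j$.

**Lemma 1.** *Let $r$ be the right-hand side of the last corrector in Step 2, and let $z=z(r)$. Then $r\geqslant0$ and*

$$\big\|r-(1-\eta)|z|\big\|_w\leqslant\frac\eta2\|z\|_w.$$

*Proof.* Take two right-hand sides in (6), and denote by $\Delta r$, $\Delta z$, $\Delta u$ and $\Delta v$ the differences of the corresponding vectors. Since $\Delta u_j+\Delta v_j=0$, inequality (3) gives

$$\|\Delta r\|_w^2-\|\Delta z\|_w^2=4\sum_{i\ne j}\Delta u_i\Delta v_i\geqslant-4\Delta u_j\Delta v_j\geqslant0.$$

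Hence $T(r)=(1-\eta)|z(r)|$ is a contraction with factor $1-\eta$. Let $\hat r$ be its fixed point.

The successive right-hand sides are $r^0=0$ and $r^{l+1}=T(r^l)$, and $r=r^N\geqslant0$. As $(1-\eta)^N\leqslant\eta/5$, both $r^N$ and $r^{N+1}$ lie within $\frac\eta5\|\hat r\|_w$ of $\hat r$. Therefore

$$\|r^N-r^{N+1}\|_w\leqslant\frac{2\eta}5\|\hat r\|_w,\qquad \|z\|_w\geqslant\|r^{N+1}\|_w\geqslant\frac45\|\hat r\|_w.$$

Since $r^{N+1}=(1-\eta)|z|$, the result follows. ∎

The next result converts this estimate into a 1-norm bound. By (7), the conversion costs a factor that depends on $k$ and not on $n$.

**Proposition 1.** *At the end of Step 2, $(u,v)\in\mathbb V_1(j,w)$.*

*Proof.* Let $r$ and $z$ be as in Lemma 1, and put $t=\|z\|_w$. The triangle inequality gives

$$\|r\|_w\leqslant\left(1-\frac\eta2\right)t,\qquad \big\||z|-r\big\|_w\leqslant\frac{3\eta}2\,t.$$

For $i\ne j$ one has $u_i=(r_i+z_i)/2$ and $w_iv_i=(r_i-z_i)/2$. Thus

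$$\sum_{i\ne j}u_iv_i=\frac{\|r\|_w^2-t^2}4\leqslant-\frac{\eta t^2}8.$$

Since $r_i\geqslant0$, one also has $u_i^-+w_iv_i^-=\frac12(|z_i|-r_i)^+$. By the Cauchy–Schwarz inequality and (7),

$$\sum_{i\ne j}(u_i^-+w_iv_i^-)\leqslant\frac12\sqrt{16k}\,\big\||z|-r\big\|_w\leqslant4\sqrt k\,\eta t.$$

The sum of the two bounds is $\eta(4\sqrt k\,t-t^2/8)\leqslant32k\eta=\frac1{32}$. ∎

In the next two results, $(u^*,v^*)\in\mathbb G$ is a fixed pair satisfying (4), and

$$\mathbb I_j=\{i\ne j:\ u_i^*>0\}.$$

A vote is *false* if its statement fails for this pair. The following lemma shows that a false vote requires large sign violations on the small set $\mathbb I_j$.

**Lemma 2.** *If the vote in Step 3 is false, then the vector $p$ of Step 4 satisfies*

$$\sum_{i\in\mathbb I_j}\frac{p_i}{w_i}\geqslant1.$$

*Proof.* Suppose that the false vote is for $u_j^*\leqslant\frac12$. Then $u_j\leqslant\frac14\leqslant v_j$, $u_j^*>\frac12$ and $v_j^*=0$, so

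$$(u_j-u_j^*)(v_j-v_j^*)\leqslant-\frac1{16}.$$

The same inequality holds for the other false vote, by exchanging the roles of $u_j$ and $v_j$.

For $i\ne j$, condition (4) gives

$$(u_i-u_i^*)(v_i-v_i^*)=u_iv_i-u_iv_i^*-u_i^*v_i\leqslant u_iv_i+u_i^-+u_i^*v_i^-.$$

Adding these inequalities, and using (3) and then Proposition 1, one obtains

$$\frac1{16}\leqslant\sum_{i\ne j}(u_iv_i+u_i^-)+\sum_{i\in\mathbb I_j}v_i^-\leqslant\frac1{32}-\omega+\sum_{i\in\mathbb I_j}v_i^-.$$

Hence $\sum_{i\in\mathbb I_j}v_i^->\omega\geqslant0$. In particular, some $v_i^-$ is positive, so $\omega>0$. The result follows from $p_i/w_i\geqslant v_i^-/\omega$. ∎

This is where the 1-norm is needed. The vector $v^*$ may be dense and is bounded only in the infinity norm, so its contribution is controlled by $\sum_{i\neq j}u_i^-$.

The total weight is limited, and this bounds the number of false votes.

**Proposition 2.** *Fewer than $J/2$ votes of Test $j$ are false. Consequently, its verdict is true.*

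*Proof.* Consider

$$\Phi=\sum_{i\in\mathbb I_j}\log_2\frac{16k}{w_i}.$$

Initially $\Phi\leqslant k\log_2n\leqslant J/4$, and (7) shows that $\Phi\geqslant0$ at all times. Step 4 changes $\Phi$ by

$$|\mathbb I_j|\log_2\Big(1+\frac1{8k}\Big)-\sum_{i\in\mathbb I_j}\log_2\Big(1+\frac{p_i}{w_i}\Big)\leqslant\frac15-\log_2\Big(1+\sum_{i\in\mathbb I_j}\frac{p_i}{w_i}\Big),$$

because $|\mathbb I_j|\leqslant k$ and $1/(8\ln2)<1/5$. The last logarithm is always nonnegative. By Lemma 2, it is at least 1 after a false vote. Thus the number of false votes is at most $J/4+J/5<J/2$. The verdict has at least $J/2$ votes, so it is true. ∎

The complexity of the algorithm can now be established.

**Theorem 1.** *Algorithm V stops after $\lceil2\log_2(R/\epsilon)\rceil$ iterations, which take*

$$O\left(k^2\log(2k)\,\log n\,\log\frac R\epsilon\right)$$

*rounds. Only $O(k\log n\log(R/\epsilon))$ of these rounds involve new matrices. For every admissible optimal pair $(x^*,s^*)$, the following statements hold at termination.*

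1. *$x^*\leqslant\bar x$, $s^*\leqslant\bar s$ and $\bar x_i\bar s_i\leqslant\epsilon^2$ for all $i$.*
2. *One further Newton system gives the optimal value of* (P) *with error at most $n\epsilon^2$.*
3. *If $x^*+s^*>\epsilon e$, then the support of $x^*$ is $\{i:\bar x_i>\bar s_i\}$.*

*Proof.* Each iteration halves $\mu$ and takes $J(N+1)$ rounds, of which $J$ involve new matrices. This gives the counts.

The inequalities $x^*\leqslant\bar x$ and $s^*\leqslant\bar s$ hold initially. If they hold at the start of an iteration, then (4) holds, and all the verdicts are true by Proposition 2. The halved bounds therefore remain valid, which proves statement 1.

For statement 2, solve the Newton system $(u,v)\in\mathbb G$, $u+v=0$, and let $(x,s)\in\mathbb F$ be the corresponding pair. By (3) and (4),

$$\|u\|_2^2\leqslant u^T(u^*-v^*)\leqslant\sqrt n\,\|u\|_2,$$

so $\|u\|_1\leqslant n$. Convexity of $f$ and $s^Tx=-\mu\|u\|_2^2\leqslant0$ give

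$$s^{*T}x=s^{*T}(x-x^*)\leqslant f(x)-f(x^*)\leqslant s^T(x-x^*)\leqslant-s^Tx^*.$$

Since $|x_i|/\bar x_i=|s_i|/\bar s_i=|u_i|$, both outer terms have absolute value at most $\mu\|u\|_1\leqslant n\epsilon^2$. Thus $f(x)$ is the required approximation.

For statement 3, if $x_i^*>0$, then $\bar x_i\geqslant x_i^*>\epsilon$, and so $\bar s_i<\epsilon$. If $x_i^*=0$, then $\bar s_i\geqslant s_i^*>\epsilon$, and so $\bar x_i<\epsilon$. ∎

Suppose that $Q=0$, that $x^*$ is the unique primal solution, and that statement 3 applies. The columns of $A$ in the support are then independent, so one more linear system gives $x^*$ itself. With $B=\emptyset$, one may take $k$ to be the number of nonzero components of $x^*$, however many equations there are. If $B$ is any basis, feasible or not, and the optimal basis $B^*\neq B$ is primal and dual nondegenerate, one may take $k=2|B^*\setminus B|$.

From now on, *work* and *parallel time* refer to bit operations on a deterministic parallel random access machine. The next lemma shows that the algorithm can be run in exact rational arithmetic.

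**Lemma 3.** *Suppose that the data, $R$ and $\epsilon$ are rational, with total encoding length $\Lambda$. Then the computations of Theorem 1 take work $\Lambda^{O(1)}$ and parallel time $k^2\log(R/\epsilon)(\log\Lambda)^{O(1)}$.*

*Proof.* The entries of $\bar x$ and $\bar s$ have the form $2^{-l}R$ with $0\leqslant l\leqslant\lceil2\log_2(R/\epsilon)\rceil$. After $l\leqslant J$ executions of Step 4, the weights are integer multiples of $1/(n(8k+1)^l)$ and are at most $16k$. Hence the solution of (6) is an affine function of $r$ whose coefficients have polynomial length, even when written over a common denominator.

Steps 1 and 2 start from $r=0$ and apply this fixed function $N+1$ times. Keeping one denominator for the whole vector, each application increases the lengths by a polynomial amount. Only the vote and the rounded vector $p$ are used afterwards. Thus all numbers have polynomial length.

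Matrix inversion [4], matrix products, comparisons and integer division take polynomial work and polylogarithmic parallel time. The claim follows from the number of rounds. ∎

Consider now the primal-dual pair in inequality form

$$\min\{g^T\xi:\ G\xi\geqslant h,\ \xi\geqslant0\},\qquad \max\{h^Ty:\ G^Ty\leqslant g,\ y\geqslant0\}, \tag{8}$$

where the entries of $G$, $g$ and $h$ are integers of absolute value at most $U\geqslant1$. Put

$$a=(\xi,y)\in\mathbb R^n,\qquad d(a)=(g-G^Ty,\ G\xi-h).$$

Then $a$ is optimal if and only if $a\geqslant0$, $d(a)\geqslant0$ and $a_id_i(a)=0$ for all $i$.

The pair (8) has the form (P) with $Q=0$, $A=[G\ \ {-I}]$, $x=(\xi,G\xi-h)$ and $s=(g-G^Ty,y)$. Let $B$ be the set of indices of the slack variables $G\xi-h$. The misclassified indices are then exactly the support of $a$, and $x+s=a+d(a)$.

For $S\subseteq\mathbb I$, every point of the polyhedron

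$$\mathbb O_S=\{a:\ a_i\geqslant0=d_i(a)\ \ (i\in S),\quad a_i=0\leqslant d_i(a)\ \ (i\notin S)\}$$

is optimal. Suitable values of $R$ and $\epsilon$ follow from its small dimension.

**Lemma 4.** *Let $|S|\leqslant k$, $\mathbb O_S\ne\emptyset$ and $H=(kU)^k$. Then the optimal value of* (8) *is a fraction with denominator at most $H$, and there is $a^*\in\mathbb O_S$ with*

$$a^*\leqslant2He,\qquad d(a^*)\leqslant3kUHe.$$

*If $\mathbb O_S$ contains a strictly complementary point, then $a^*$ can be chosen so that also $a^*+d(a^*)\geqslant e/(nH)$.*

*Proof.* The set $\mathbb O_S$ is a pointed polyhedron in at most $k$ variables, described by integers bounded by $U$. Every minor of order at most $k$ of this description is bounded by $H$. By Cramer's rule, each vertex has entries at most $H$ and a common denominator at most $H$. Likewise, each extreme ray has an integer generator with entries at most $H$. Any vertex proves the first claims, since $a\leqslant2He$ implies $d_i(a)\leqslant U+2kUH$ on $\mathbb O_S$.

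Suppose that $\mathbb O_S$ contains a strictly complementary point. For each $i$, the affine function $a_i+d_i(a)$ is nonnegative on $\mathbb O_S$ and is not identically zero there. It is therefore positive at a vertex, or at the sum of a vertex and one ray generator. Its coefficients are integers, so its value at that point is at least $1/H$. Take for $a^*$ the average of these $n$ points. ∎

Once $S$ is known, only a problem in at most $k$ variables remains. It is handled by the finite-precision ellipsoid method [12, Sects. 3.1–3.2], which is used in the following form.

**Lemma 5.** *Let $0<\delta\leqslant1\leqslant\sigma$ be given rationals. Suppose that a rational polyhedron in $\mathbb R^q$ contains a cube of side $\delta$ lying in $[0,\sigma]^q$. Then a rational point of the polyhedron is found in $O(q^2\log(2q\sigma/\delta))$ ellipsoid iterations. Each iteration consists of a search for a violated inequality and an update of the center and of a $q\times q$ matrix, with numbers of polynomial length.*

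The inequalities can be checked simultaneously, so each such iteration takes polylogarithmic parallel time. The main result follows.

**Theorem 2.** *Suppose that* (8) *has an optimal solution, and let $L$ be its encoding length.*

1. *Let $k\geqslant1$ bound the number of components of $(\xi,y)$ that are nonzero in at least one optimal solution. Without being given $k$, a deterministic algorithm computes an exact optimal $(\xi,y)$ with work $L^{O(1)}$ and in parallel time*
$$k^3\log(2U)\,(\log L)^{O(1)}.$$
2. *If $k\geqslant1$ is given and some optimal $(\xi,y)$ has at most $k$ nonzero components, then the exact optimal value is computed within the same bounds.*

*The exponents hidden in $O(1)$ are absolute constants.*

*Proof.* One may assume that $k\leqslant n$. Suppose first that $k$ is given, and run Algorithm V with the above guess $B$ and with

$$R=3kUH,\qquad\epsilon=\frac1{2nH}.$$

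Then $\log(R/\epsilon)=O(k\log(2kU)+\log n)$. By Lemma 3, the run respects the stated bounds.

For statement 2, let $S$ be the support of an optimal $a$ with at most $k$ nonzero components. Then $a\in\mathbb O_S$, and Lemma 4 provides an admissible pair. Theorem 1 gives the optimal value with error at most $1/(4nH^2)$. The optimal value is the only fraction with denominator at most $H$ that lies this close to the approximation. It is one of the continued fraction convergents of the approximation, and so it is found with $O(\log(2H))$ divisions.

For statement 1, a strictly complementary optimal $a$ exists by the Goldman–Tucker theorem [10]. Its support $S$ has at most $k$ elements. The point $a^*$ of Lemma 4 is admissible, has support $S$, and satisfies $a^*+d(a^*)>\epsilon e$. Theorem 1 therefore gives the support of the corresponding $x^*$, whose symmetric difference with $B$ is $S$.

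It remains to find a point of $\mathbb O_S$. Set $a_i=0$ outside $S$. With at most $k$ pivots of fraction-free elimination, parametrize the solutions of $d_i(a)=0$, $i\in S$, by $q\leqslant k$ of their coordinates. If $q=0$, the only solution is $a^*$.

Otherwise, the linear coefficients of each $a_i$ in this parametrization are quotients of minors and are bounded by $H$. Those of each $d_i(a)$ are bounded by $kUH$. At $a^*$, every inequality defining $\mathbb O_S$ has slack at least $1/(nH)$. Hence the parametrized polyhedron contains the cube of side $1/(nk^2UH^2)$ centered at $a^*$, and this cube lies in $[0,3H]^q$. By Lemma 5, a point of $\mathbb O_S$ is found in $O(k^2(k\log(2kU)+\log n))$ ellipsoid iterations, again within the stated bounds.

Finally, if $k$ is not given, try the values $1,2,4,\dots$, capped at $n$. A trial is abandoned if the computed set $S$ is larger than the trial value, if its equations are inconsistent, or if the iteration bound of Lemma 5 is reached. Any point found in a set $\mathbb O_S$ is optimal, so no trial returns a wrong answer. Some trial value not exceeding $2k$ succeeds, and the times of the earlier trials are bounded by a geometric series. ∎

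In particular, the parallel time is polylogarithmic whenever $k$ and $\log U$ are polylogarithmic in $L$. The theorem also applies to zero-sum games with integer payoffs. After a constant is added to make the payoff matrix $G$ positive, the optimal strategies are the normalized solutions of (8) with $g=e$ and $h=e$. The parameter $k$ then counts pure strategies used in equilibrium.

## 4 Conclusions

The proposal in [22] rests on the expectation that the 1-norm helps when only a few components are exceptional. In this work, a precise form of that expectation has been proved for a different 1-norm neighborhood. Under the hypotheses of Theorem 1, each halving of $\mu$ takes $O(k^2\log(2k)\log n)$ rounds, where $k$ bounds the number of errors in the initial guess. Up to logarithmic factors, this is below the square-root bounds when $k^4$ is smaller than both $m$ and $n-m$. For solvable problems of the form (8), it yields exact solutions in parallel time polynomial in the size of the optimal support and in $\log U$, and polylogarithmic in both dimensions.

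Three questions remain open. First, each round uses $n$ different matrices, and it is not shown that a single sequence of Newton systems can achieve a similar bound. Second, when some optimal solution is sparse but the strictly complementary ones are dense, Theorem 2 gives only the optimal value within the smaller bound. Third, the exponent of $k$ may be improvable, although a polylogarithmic dependence on $k$ would imply P = NC.
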